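# A short convergence proof for an inexact interior-point method for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Harju and Hansson that every limit point of their inexact infeasible interior-point method satisfies the Karush–Kuhn–Tucker conditions. As in their proof, the residual is restricted, each iterate lies in the neighborhood defined by its scaling matrix, and the scaling stays well conditioned near positive definite limit points. The proof consists of one convexity argument and one trace inequality. It does not need their rank assumption.

**Keywords:** Semidefinite programming; interior-point methods; inexact search directions; global convergence.

---

Harju and Hansson [2] proved global convergence of an infeasible interior-point method in which the search directions are computed approximately. Other inexact infeasible methods for semidefinite programming are analyzed in [1] and [12]. The proof in [2] derives five successive bounds on the step length. It also uses a cited nonsingularity theorem for the Newton system, Taylor's theorem, the Ostrowski–Taussky inequality and a separate proof that the neighborhood is closed.

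In this report two short lemmas replace all of this. The first shows that a single inequality makes a step acceptable. The second bounds the search direction directly, without inverting the Newton system. Some hypotheses appear in [2] only in the course of the proof. We collect them in Section 2.2.2, in forms no more restrictive than those used there.

## 1 Optimization problem

Let $\mathbb S^n$ be the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Let $\mathcal X$ be a finite-dimensional Euclidean space, and let $A:\mathcal X\to\mathbb S^n$ be linear with adjoint $A^*$. All norms are Euclidean, so matrices carry the Frobenius norm. Given $c\in\mathcal X$ and $M_0\in\mathbb S^n$, the primal and dual problems are

$$\min\{\langle c,x\rangle : A(x)+M_0=S,\ S\succeq0\},\qquad \max\{-\langle M_0,Z\rangle : A^*(Z)=c,\ Z\succeq0\}.$$

### 1.1 Optimality conditions

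For $z=(x,S,Z)\in\mathcal X\times\mathbb S^n\times\mathbb S^n$ put

$$F_p(z)=A(x)+M_0-S,\qquad F_d(z)=A^*(Z)-c,\qquad \nu(z)=\langle Z,S\rangle/n .$$

For positive semidefinite $S$ and $Z$, the equation $ZS=0$ is equivalent to $\nu(z)=0$. The set of Karush–Kuhn–Tucker points is therefore

$$\mathcal S=\{z : S\succeq0,\ Z\succeq0,\ F_p(z)=0,\ F_d(z)=0,\ \nu(z)=0\}.$$

## 2 Interior-point method

The method is that of [2], which adapts an algorithm of Ralph and Wright [7] by means of the symmetrization of Zhang [11].

### 2.1 Scaling and neighborhood

For a nonsingular scaling matrix $R$ define

$$\mathcal H(X)=\tfrac12\big(R^{-1}XR+(R^{-1}XR)^T\big),\qquad F_c(z)=\mathcal H(ZS),\qquad F=(F_p,F_d,F_c).$$

Then $\operatorname{Tr}F_c(z)=n\nu(z)$. Multiplying $R$ by a nonzero scalar does not change $\mathcal H$, so we may assume that $\|R\|=\|R^{-1}\|$. A bound on the condition number of $R$ then bounds both $R$ and $R^{-1}$.

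If $v\in\mathbb C^n$ is a unit eigenvector of $R^{-1}XR$ with eigenvalue $\lambda$, then $\operatorname{Re}\lambda=v^*\mathcal H(X)v$. Thus the real parts of the eigenvalues of $X$ lie between the extreme eigenvalues of $\mathcal H(X)$. In particular, for $\mu>0$,

$$\mathcal H(X)\succeq\mu I\quad\Longrightarrow\quad|\det X|\ge\mu^n. \tag{1}$$

For $\beta>0$, $0<\eta<1$ and $\gamma\ge n$, and with $\nu=\nu(z)$, the neighborhood is

$$\Omega_R=\{z : S\succeq0,\ Z\succeq0,\ \|F_p(z)\|\le\beta\nu,\ \|F_d(z)\|\le\beta\nu,\ \gamma\nu I\succeq F_c(z)\succeq\eta\nu I\}.$$

### 2.2 Inexact method

For a centering parameter $\sigma$, the residual $e=(e_p,e_d,e_c)$ of a direction $\Delta z=(\Delta x,\Delta S,\Delta Z)$ in the Newton equations is

$$\begin{aligned}
e_p&=A(\Delta x)-\Delta S+F_p(z),\\
e_d&=A^*(\Delta Z)+F_d(z),\\
e_c&=\mathcal H(\Delta Z\,S+Z\,\Delta S)+F_c(z)-\sigma\nu I.
\end{aligned}\tag{2}$$

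#### 2.2.1 Algorithm

Fix $\beta,\eta,\gamma$ as above, $\kappa,\chi\in(0,1)$, $\epsilon>0$, $0<\sigma_{\min}<\sigma_{\max}<1/2$ and a starting point $z^0$. Iteration $j$, with $z=z^j$ and $\nu=\nu_j=\nu(z^j)$, is as follows.

1. Stop if $z\in\mathcal S$.
2. Pick $\sigma\in(\sigma_{\min},\sigma_{\max})$ and a scaling matrix $R=R_j$.
3. Find $\Delta z$ with $\|e\|\le\epsilon\sigma\beta\nu/2$.
4. Let $\alpha_j$ be the largest $\alpha\in\{1,\chi,\chi^2,\dots\}$ for which
$$z+\alpha\Delta z\in\Omega_R\quad\text{and}\quad\nu(z+\alpha\Delta z)\le\big(1-\alpha\kappa(1-\sigma)\big)\nu. \tag{3}$$
5. Set $z^{j+1}=z+\alpha_j\Delta z$.

A practical stopping rule only truncates this sequence.

#### 2.2.2 Assumptions

The following are assumed throughout Sections 3.1 and 3.2.

- **(A1)** $\epsilon<2$, and $\|e_c\|\le\delta\sigma\nu/2$ in every iteration, where
$$\delta=\min\{1-\epsilon/2,\ (1-\eta)/2,\ 1-\kappa\}>0.$$
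- **(A2)** $z^j\in\Omega_{R_j}$ in every iteration.
- **(A3)** The condition numbers of the $R_j$ are bounded along every subsequence of iterates that converges to a point with $S\succ0$ and $Z\succ0$.

All three are used in [2]. Assumption (A1) is used in the stronger form $\epsilon<1$ and $e_c=0$; see Lemma 3.2 and equation (51) there. Assumption (A2) is used in the estimate following (51). Assumption (A3) is the boundedness of the scaling, which is invoked directly afterwards to bound $\mathcal H(\Delta Z\Delta S)$. Section 3.3 shows that the theorem is false without (A1) or without (A3).

Given $z^0\in\Omega_{R_0}$, both (A2) and (A3) hold for a constant scaling. They also hold if $R$ depends continuously on $S,Z\succ0$ and makes $R^{-1}ZSR$ symmetric, as $S^{-1/2}$, $Z^{1/2}$ and the Nesterov–Todd scaling do. In that case $F_c(z)$ has the same eigenvalues as $ZS$. By the observation preceding (1), $z\in\Omega_{R'}$ for some $R'$ then implies $z\in\Omega_R$.

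A point of $\Omega_R$ with $\nu=0$ belongs to $\mathcal S$. Hence $\nu>0$ in every iteration that passes Step 1.

## 3 Convergence

As in [2], the concluding argument follows the scheme of Polak [6], which Kojima, Noma and Yoshise [3] applied to infeasible interior-point methods. Describing neighborhoods in the range of $F$ is also an established idea; compare [3] and [5].

The trace inequality (8) below underlies the existence results for search directions of Shida, Shindoh and Kojima [9] and of Todd, Toh and Tütüncü [10]. Norm bounds of the kind that we draw from it were used for $R=I$ by Kojima, Shida and Shindoh [4], whose algorithm is extended to other scalings in [8]. The contribution here is to reduce the theorem of [2] to that inequality and the convex combination (6). No result from these papers is assumed.

### 3.1 Convergence of the inexact method

Both lemmas concern a single iteration. We write $Q=\mathcal H(\Delta Z\Delta S)$.

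**Lemma 3.1** *The test (3) is passed by every $\alpha\in(0,1]$ with*

$$\alpha\|Q\|\le\delta\sigma\nu/2. \tag{4}$$

**Proof** Put $\tau(C)=\operatorname{Tr}(C)/n$ and consider the convex cone

$$K=\{(P,d,C) : \|P\|\le\beta\tau(C),\ \|d\|\le\beta\tau(C),\ C\succeq\eta\tau(C)I\}.$$

Every $C\succeq0$ satisfies $C\preceq\operatorname{Tr}(C)I\preceq\gamma\tau(C)I$, and $\tau(F_c(z))=\nu(z)$. Hence

$$\Omega_R=\{z : S\succeq0,\ Z\succeq0,\ F(z)\in K\}. \tag{5}$$

Since $F$ is quadratic, (2) gives the exact identity

$$F(z+\alpha\Delta z)=(1-\alpha)F(z)+\alpha\,(e_p,e_d,C),\qquad C=\sigma\nu I+e_c+\alpha Q. \tag{6}$$

By (A1) and (4), $\|C-\sigma\nu I\|\le\delta\sigma\nu$. So the eigenvalues of $C$, and their mean $\tau(C)$, lie in $[(1-\delta)\sigma\nu,(1+\delta)\sigma\nu]$. The three terms in the definition of $\delta$ now give, in turn,

$$\begin{gathered}
\|e_p\|,\ \|e_d\|\le\beta(1-\delta)\sigma\nu\le\beta\tau(C),\\
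C\succeq(1-\delta)\sigma\nu I\succeq\eta(1+\delta)\sigma\nu I\succeq\eta\tau(C)I,\\
\tau(C)\le\sigma\nu+(1-\kappa)(1-\sigma)\nu=\big(1-\kappa(1-\sigma)\big)\nu,
\end{gathered}$$

where the last line uses $\sigma\le1-\sigma$. The first two lines say that $(e_p,e_d,C)\in K$. Since $F(z)\in K$ by (A2), convexity gives $F(z+\alpha\Delta z)\in K$. The third line gives the decrease in (3), because $\nu(z+\alpha\Delta z)=(1-\alpha)\nu+\alpha\tau(C)$.

Every $t\in[0,\alpha]$ also satisfies (4), so $F_c(z+t\Delta z)\succ0$ by (6). By (1), the matrices $S+t\Delta S$ and $Z+t\Delta Z$ are nonsingular on this interval. They are positive semidefinite at $t=0$, and hence positive definite throughout. Now (5) gives $z+\alpha\Delta z\in\Omega_R$. ∎

**Lemma 3.2** *Over any set of iterations on which $S$, $Z$ and the condition number of $R$ are bounded, $\Delta S$, $\Delta Z$ and $Q$ are bounded.*

The proof is given in Section 3.2. The next statement is Theorem 3.3 of [2], without the hypothesis that $A$ has full rank.

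**Theorem 3.3** *Let $\{z^j\}$ be generated by the algorithm of Section 2.2.1 under (A1)–(A3). Then either $z^j\in\mathcal S$ for some $j$, or the sequence is infinite and all its limit points lie in $\mathcal S$.*

**Remark** As in [2], the existence of a limit point is not asserted.

**Proof** Step 4 always succeeds by Lemma 3.1, so the sequence is infinite if it never meets $\mathcal S$. In that case $\nu_j$ decreases to a limit $\hat\nu\ge0$. Let $z^j\to\hat z=(\hat x,\hat S,\hat Z)$ along an infinite index set $J$. By continuity,

$$\hat S\succeq0,\quad\hat Z\succeq0,\quad\nu(\hat z)=\hat\nu,\quad\|F_p(\hat z)\|\le\beta\hat\nu,\quad\|F_d(\hat z)\|\le\beta\hat\nu .$$

It therefore suffices to show that $\hat\nu=0$.

Suppose that $\hat\nu>0$. By (1), $|\det(Z^jS^j)|\ge(\eta\hat\nu)^n$, so $\hat S\succ0$ and $\hat Z\succ0$. By (A3) and Lemma 3.2, $Q$ is bounded over $J$. Since $\sigma\nu_j\ge\sigma_{\min}\hat\nu$, one fixed power $\chi^k$ satisfies (4) for all $j\in J$. Lemma 3.1 gives $\alpha_j\ge\chi^k$, and thus

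$$\nu_{j+1}\le(1-\chi^k\kappa/2)\,\nu_j,\qquad j\in J.$$

In the limit $\hat\nu\le(1-\chi^k\kappa/2)\hat\nu$, a contradiction. ∎

For the scalings of Section 2.2.2 that make $R^{-1}ZSR$ symmetric, one may instead recompute $R$ at each trial point in (3). The steps of Lemma 3.1 still pass that test, so the same proof applies.

### 3.2 Proof of Lemma 3.2

All constants in $O(\cdot)$ are uniform over the given iterations. By (A2) and Step 3, both $F(z)$ and $e$ are $O(\nu)$. Also $\nu=O(1)$.

Let $a=F_p(z)-e_p$. Let $b$ be the least-norm solution of $A^*(b)=e_d-F_d(z)$, which is solvable because $\Delta Z$ solves it. Then $a$ and $b$ are $O(\nu)$. Put

$$V=\Delta S-a,\qquad U=\Delta Z-b.$$

It suffices to bound $U$ and $V$. By (2) we have $V=A(\Delta x)$ and $A^*(U)=0$, and therefore

$$\langle U,V\rangle=0,\qquad G:=\mathcal H(US+ZV)=\sigma\nu I-F_c(z)+e_c-\mathcal H(bS+Za)=O(\nu). \tag{7}$$

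Now replace $S,V$ by $R^TSR,\ R^TVR$, and replace $Z,U$ by $R^{-1}ZR^{-T},\ R^{-1}UR^{-T}$. This preserves semidefiniteness and $\langle U,V\rangle$, and it changes norms only by bounded factors. With the notation $X\circ Y=(XY+YX)/2$, the new matrices satisfy

$$Z\circ S\succeq\eta\nu I,\qquad S\circ U+Z\circ V=G.$$

For every $W\in\mathbb S^n$, expanding the products gives

$$2\langle S\circ W,\,Z\circ W\rangle=\operatorname{Tr}(S\,WZW)+\operatorname{Tr}\big(W(Z\circ S)W\big)\ge\eta\nu\|W\|^2, \tag{8}$$

since $S\succeq0$ and $WZW\succeq0$. In particular the map $W\mapsto S\circ W$ is injective on $\mathbb S^n$, and hence onto. Choose $W$ with $S\circ W=V$. The maps $W\mapsto S\circ W$ and $W\mapsto Z\circ W$ are self-adjoint, so (7) and (8) give

$$\|W\|\,\|G\|\ge\langle W,G\rangle=\langle V,U\rangle+\langle Z\circ W,\,S\circ W\rangle\ge\tfrac12\eta\nu\|W\|^2 .$$

Thus $\|W\|\le2\|G\|/(\eta\nu)=O(1)$ and $V=S\circ W=O(1)$. Exchanging $(S,V)$ with $(Z,U)$ gives $U=O(1)$. ∎

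**Remark** The same estimate with $G=0$ shows that the homogeneous Newton equations force $\Delta Z=0$ and $\Delta S=A(\Delta x)=0$. If $A$ is injective, the square system $e=0$ is therefore solvable, and Step 3 can always be carried out.

### 3.3 Need for the assumptions

The proof of Theorem 3.3 is complete. The following examples only show that (A1) and (A3) cannot be deleted. In each of them $\mathcal X=\mathbb S^n$, $A$ is the identity, $M_0=0$ and $\sigma$ is constant.

**Example 3.4 (no separate bound on $e_c$)** Let $n=1$, $c=0$, $R=1$, $z^0=(1,1,1)$ and $q=\kappa(1-\sigma)$. Choose $t_j\in(q/2,q)$ with $(2t_j-q)/t_j^2=\chi^j$, and take $\Delta z=-t_jz^j$. The decrease condition in (3) reads $(1-\alpha t_j)^2\le1-\alpha q$, which is equivalent to $\alpha\le\chi^j$.

The points $z^{j+1}=(1-\chi^jt_j)z^j$ converge to a positive multiple of $z^0$, which is not in $\mathcal S$. They do not depend on $\beta$. Along them $F$ and $e$ are bounded, and $\nu$ is bounded away from zero. For any given $\epsilon>0$ and sufficiently large $\beta$, they therefore form a run of the algorithm satisfying (A2) and (A3).

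**Example 3.5 ($\epsilon>2$)** Let $n=1$, $c=1$, $R=1$ and $z=(1+\beta,1,1)\in\Omega_R$. Take $\Delta Z=0$ and $\Delta S=\sigma-1$, and choose $\Delta x$ so that $e=(\epsilon\sigma\beta/2,0,0)$. For all $\alpha\in(0,1]$,

$$F_p(z+\alpha\Delta z)=\beta(1-\alpha+\alpha\sigma\epsilon/2)>\beta\,\nu(z+\alpha\Delta z),$$

so no step is accepted.

**Example 3.6 (no bound on the scaling)** Let $n=2$, $c=I$, $\epsilon<2$ and $z^0=(I,I,I)$. At an iterate with $S,Z\succ0$, choose $T$ such that $T^TST=I$ and $T^{-1}ZT^{-T}=\operatorname{diag}(\lambda_1,\lambda_2)$. Take $R=T\operatorname{diag}(1,t)$ with $t>0$. Then $R^{-1}ZSR$ is diagonal, so (A2) holds.

Take $e_p=e_c=0$. The tolerance on $e_d$ lets $U=T^{-1}\Delta ZT^{-T}$ range over a nonempty open set independent of $t$. The equation $e_c=0$ determines $V=T^T\Delta S\,T$ through

$$V_{ii}=\frac{\sigma\nu-\lambda_i-U_{ii}}{\lambda_i},\qquad V_{12}=-\frac{(t^2+1)U_{12}}{t^2\lambda_1+\lambda_2}.$$

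Fix $U$ in that open set with $U_{12}(V_{22}-U_{11}/\lambda_1)\ne0$. As $t\to\infty$, the entry $(UV)_{12}$ tends to this number and $\Delta z$ stays bounded. Hence $2|Q_{12}|=|t(UV)_{12}+(UV)_{21}/t|\to\infty$.

For an accepted step, $F_c(z+\alpha\Delta z)$ is positive semidefinite with trace at most $2\nu$. By (6) its off-diagonal entry is $\alpha^2Q_{12}$, so $\alpha^2|Q_{12}|\le\nu$. Taking $t$ large in each iteration, we can therefore arrange that $\|z^{j+1}-z^j\|\le2^{-j-2}$. This run satisfies (A1) and (A2), but it converges to a point with $S,Z\succeq I/2$, which is not in $\mathcal S$.
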